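# Tight Hardness of Approximation for Single-Trial Maximum State Entropy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-trial maximum state entropy exploration, an agent maximizes the expected entropy of the states it visits in one episode. Mutti, De Santi, and Restelli (2022) showed that this objective calls for non-Markovian policies and that optimizing it exactly is NP-hard. They left open whether it can be optimized approximately. We prove that the optimal entropy is NP-hard to approximate within *any* additive constant, even in a known tabular environment with two actions and stationary dynamics. With $S$ states, no quasi-polynomial algorithm has error $c\log\log S$, for an absolute $c>0$, unless NP has quasi-polynomial algorithms. This order is tight, as we compute a policy with regret $\log\log S+O(1)$ in quasi-polynomial time. Under the Exponential Time Hypothesis, the time needed for a large constant error $r$ is $\exp(S^{e^{-\Theta(r)}})$. The same reduction rules out every constant-factor approximation of the largest expected number of distinct visited states, although one exists for deterministic dynamics.

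## 1 Introduction

Maximum State Entropy (MSE) exploration (Hazan et al., 2019) asks an agent without rewards to spread its visits over the state space. Mutti et al. (2022) observed that the usual objective only rewards spreading on average over infinitely many episodes, and they replaced it with the expected entropy of a single episode. History matters for this objective, and its exact optimization is NP-hard. They proposed finite windows, compact summaries of the history, recurrent policies, and tree search as ways around the hardness. Tree search has since been developed by Santos et al. (2025).

The prospects of these proposals depend on a question that exact hardness does not answer: *how much entropy must an efficient planner give up?* There is reason to hope for a constant. With deterministic dynamics, the related task of visiting many distinct states has a constant-factor approximation (Zhao and Xiao, 2026), which is an additive constant on a logarithmic scale. Moreover, the known superconstant lower bounds for trajectory objectives use time windows or rewards shared by many states. Neither is available in MSE.

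To see the difficulty, consider nesting a hard instance inside itself, so that each room of a building is a smaller building. An agent that wrongly enters a room twice can hurry through on the second visit, so its mistakes do not accumulate over the levels. We need a room that nobody can hurry through, but that a good policy can still cover evenly.

Stochastic dynamics provide one. Take a corridor with $M$ doors. The agent can take a fair random step, or it can open the current door, which moves it forward with probability $1/N$. At the first door, stepping is not allowed. *Every* policy makes $NM$ openings in expectation before leaving. Always opening gives each door a geometric, and thus very uneven, number of openings. However, a policy that steps once a door has been opened $N$ times opens almost every door almost exactly $N$ times. Behind each door we place an online allocation problem that is hard to balance, and then we nest the construction.

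The paper is organized as follows. Section 3 gives an algorithm with regret $\log\log S+O(1)$ in quasi-polynomial time, and with constant regret in time $\exp(S^{\varepsilon})$. Section 4 contains the main contribution, a reduction that creates an arbitrarily large entropy gap. Section 5 deduces that both guarantees are essentially optimal, and Section 6 discusses the implications. Related work is in Appendix A, and the complete proofs are in Appendix B.

## 2 Preliminaries

We write $[k]=\{0,\dots,k-1\}$ and $x_+=\max(x,0)$. Logarithms are natural unless a base is shown.

**Controlled Markov Process.** A Controlled Markov Process (CMP) is a tuple $\mathcal M=(\mathcal S,\mathcal A,P,\mu)$ with $S=|\mathcal S|\ge2$ states, finitely many actions, a time-independent transition model $P$, and an initial distribution $\mu$. An instance consists of explicit rational tables for $P,\mu$ and a horizon $T$ in unary. Policies may be randomized and may depend on the whole history.

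**Entropy and Coverage.** Let $\nu(s)$ count the occurrences of $s$ in $s_0,\dots,s_{T-1}$. The entropy of the visitation frequency is
$$H=\log T-\frac1T\sum_s\nu(s)\log\nu(s).\tag{1}$$
The objective is $\mathcal E(\pi)=\mathbb E_\pi H$, with maximum $\mathcal E^*$. The *regret* of $\pi$ is $\mathcal E^*-\mathcal E(\pi)$. The *coverage* $\mathcal C(\pi)$ is the expected number of distinct visited states. By Jensen's inequality,
$$\mathcal E(\pi)\le\log\mathcal C(\pi).\tag{2}$$

**Complexity.** QP denotes deterministic quasi-polynomial time, that is, $\exp(\log^{O(1)}n)$ on inputs of size $n$. The Exponential Time Hypothesis (ETH) implies that 3SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001).

**Label Cover.** An instance is a graph $(V,E)$, an alphabet $[q]$, and a nonempty relation $C_e\subseteq[q]^2$ for each edge $e=(x,y)$. A labeling $\sigma:V\to[q]$ satisfies $e$ if $(\sigma(x),\sigma(y))\in C_e$. We use the following form of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; Feige, 1998).

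**Fact 2.1.** *Given an integer $K\ge2$ and a 3CNF formula with $n\ge2$ clauses, one can construct in time $n^{O(\log K)}$ a Label Cover instance on a simple regular graph, with $K^6\le q\le K^{O(1)}$ and $|V|\ge q^3$, with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $K^{-9}$ fraction of them.*

The usual statement gives a biregular graph with sides $U,U'$. To obtain the form above, first pad the alphabet with unused labels. Then replace each vertex of $U$ by $q^3|U'|$ clones and each vertex of $U'$ by $q^3|U|$ clones, and join all clones of adjacent vertices. The new graph is regular, and choosing a random clone of each vertex shows that the optimum is unchanged.

## 3 Doubly Logarithmic Regret: Quasi-Polynomial Time Suffices

We start with the guarantee that the lower bound will match.

**Theorem 3.1.** *Let $m\ge2$ and $d\ge1$ be integers with $m^d\ge S$. In time $S^{O(md)}$ times a polynomial in the input size, one can compute a policy with regret at most $\log d+4$, and an estimate of $\mathcal E^*$ with error at most $\log d+4$. Each decision of the policy depends only on the time and on at most $md+1$ states of the history.*

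*Proof Sketch.* Split the horizon recursively into $m$ parts, for $d$ levels, and let the policy remember its states at the relevant past split points. Conditioning a linear program on such checkpoints follows Rohwedder and Zenklusen (2026). To obtain an additive guarantee, we attach to each time $t$ a label that guesses $\log_2(T/\nu(s_t))$. The program maximizes the average label subject to a packing constraint after each checkpoint. The future of any time is essentially covered by $d$ such constraints, and this costs $\log d$ in entropy. See Appendix B.1. ∎

The choice $m=2$, $d=\lceil\log_2S\rceil$ gives regret $\log\log S+O(1)$ in quasi-polynomial time. For a constant $r\ge5$, the choice $d=\lfloor e^{r-4}\rfloor$, $m=\lceil S^{1/d}\rceil$ gives regret at most $r$ in time $\exp(O(S^{e^{6-r}}))$ times a polynomial.

## 4 Smaller Regret: Planning Is Hard

The next theorem is the main result of the paper.

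**Theorem 4.1 (Entropy Gap).** *There are absolute constants $a,C_0$ with the following property. Given an even integer $K\ge2^{16}$ and a 3CNF formula $\varphi$ with $n\ge2$ clauses, one can construct in time $n^{K^a}$ a CMP with two actions and a horizon $T$, with $T\le S\le2T$, such that:*

1. *If $\varphi$ is satisfiable, then $\mathcal E^*\ge\log T-C_0$.*
2. *Otherwise, every policy has $\mathcal C(\pi)\le5T/K$, and hence $\mathcal E^*\le\log T-\log(K/5)$.*

### 4.1 Construction

The corridor from the introduction rests on the following *token walk* on $\mathbb Z$, with an integer parameter $N\ge2$. If its position holds a token, the walk spends one, moves right with probability $1/N$, and otherwise stays. If there is no token, it moves by $\pm1$ with equal probability. With $N$ tokens per position, the total drift available at a position is $1$. This is the critical value for cookie random walks (Zerner, 2005; Dolgopyat and Kosygina, 2012).

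**Lemma 4.2 (Token Walk).** *Let $1/\delta\ge2$ be an integer. There are explicit integers $1\le b\le\delta M$, with $\log M=O(\delta^{-5})$, such that the following holds for all $N\ge2$. Put $N$ tokens on each position $i\ge b$ and none elsewhere. The token walk started at $b$ hits $0$ before $M$ with probability at most $\delta$.*

Take the Label Cover instance of Fact 2.1, and take $b,M$ from Lemma 4.2 with $\delta=q^{-6}$. Set
$$N=q|V|,\quad p=q^{-2},\quad L=q^3,\quad B=MN,\quad W=B^4,\quad T=WB^L.$$
Consider the complete $B$-ary tree of depth $L$. The children of an internal node $u$ are divided into $M$ groups, called *sites* and indexed by $i\in[M]$. The $N$ children in a site are called its *bins* and are indexed by $V\times[q]$.

Each node has an entry state. Entering it starts a *call* of that node, which runs as follows.

- **Leaves.** A leaf is a directed path of $W$ *path states*. A call traverses the path and then ends.
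- **Internal nodes.** An internal node $u$ has states $(u,i)$ for $i\in[M]$, and its entry state is $(u,0)$. We refer to $i$ as the position. The action *step* moves to $(u,i\pm1)$ with equal probability. The action *play* starts a *round* at site $i$. At position $0$, both actions play.
- **Rounds.** With probability $1-p$ the round is *free*, and the agent selects any bin of the site. With probability $p$ it is a *test*: a uniform edge $e=(x,y)$ is revealed, the agent chooses $(\alpha,\beta)\in C_e$, and a fair coin selects bin $(x,\alpha)$ or bin $(y,\beta)$. The selected bin is then called.
- **Returns.** When the call of a bin ends, the process enters the *return state* of its site. From there it moves to $(u,i+1)$ with probability $1/N$, and to $(u,i)$ otherwise.
- **End of a call.** A call of $u$ ends on reaching position $M$. Thus $(u,M)$ is another name for the return state of the site containing $u$. For the root, it is another name for the root's entry state, which is also the initial state.

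Every node has a single return address, so these dynamics are Markovian and time-independent.

Each choice within a round has at most $N$ alternatives. We implement it by a chain of at most $N$ states with the actions "take this one" and "next", where both actions take the last alternative at the end of the chain. A site has one chain for free rounds and one for each edge.

All states other than path states are called *control states*. Each site has at most $(|E|+1)N+2\le N^3$ of them. The CMP therefore has $T$ path states and at most $2B^{L-1}MN^3\le2T/B^2$ control states. Since $\log T=(L+4)\log B\le K^{O(1)}\log n$, the size and running time are as stated in Theorem 4.1.

### 4.2 Gap Analysis

For the analysis we let the process run forever, extending the policy arbitrarily beyond the horizon. A leaf call is *counted* when it reaches its last path state. The *load* $Z_u$ of a node of height $k$ is the number of leaf calls counted so far in its subtree, divided by $B^k$. The load of a site is the average load of its bins. The *mass* of a call of $u$ is the increase of $Z_u$ during that call.

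First, no policy can hurry through a call.

**Lemma 4.3 (Calls).** *Fix any policy and a node of height $k$.*

1. *Given any history up to the start of a call of the node, the call ends almost surely, and its mass $X$ satisfies $\mathbb EX=1$, $\mathbb EX^2\le4$, and $\Pr(X\ge\frac12)\ge\frac1{16}$. The call spends at most $4B^{k+1}$ time steps in control states in expectation.*
2. *Given any history that ends during a call of the node, the expected remaining mass of the call is at most $2$.*

Second, a satisfying labeling lets the agent keep the loads balanced.

**Lemma 4.4 (Completeness).** *If $\varphi$ is satisfiable, then $\mathcal E^*\ge\log T-C_0$.*

*Proof Sketch.* The token walk gives a typical site at most $N$ rounds per call. A satisfying labeling confines the tests to $|V|$ special bins, and the free rounds leave these bins for last. Collisions then multiply the second moment of the loads by only $1+O(1/L)$ per level. ∎

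Without a good labeling, no small set of bins can absorb the tests, so some bins overflow. To measure this, let
$$\rho=\frac{K^4}{q},\qquad \gamma=\frac{p\rho}{2^{13}}=\frac{K^4}{2^{13}L},\qquad \psi(x)=\begin{cases}x_+^2,&x\le1,\\2x-1,&x>1.\end{cases}$$
The function $\psi$ is convex and nondecreasing.

**Lemma 4.5 (Overflow).** *Let $\varphi$ be unsatisfiable. Fix a policy, a site, and a threshold $\theta\ge3\rho$. With probability at least $1-1/(Kq)$, the following holds at every time when the load of the site is at least $\theta-\rho$:*
$$\frac1N\sum_{\text{bins }c}\psi(Z_c-\theta)\ge\gamma.\tag{3}$$

The bound $\gamma$ does not depend on $\theta$, so the agent cannot remove the imbalance by playing the site more often. It is also about $K^4$ times larger than the loss per level in the satisfiable case.

**Lemma 4.6 (Soundness).** *If $\varphi$ is unsatisfiable, then $\mathcal C(\pi)\le5T/K$ for every policy $\pi$.*

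*Proof Sketch.* The final loads along a uniformly random branch of the tree form a martingale. By Lemma 4.5, it keeps fluctuating while it lies in $[1/K,K]$. Hence, at some depth, most loads lie outside this interval. The average load is at most $1$, so most of them lie below $1/K$. ∎

Theorem 4.1 follows from Lemmas 4.4 and 4.6 and from (2). Lemmas 4.2–4.6 are proved in Appendix B.2.

## 5 Complexity Analysis

We now compare the gap with the guarantees of Section 3.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold, even with two actions and $T\le S$.*

1. *For every constant $r$, estimating $\mathcal E^*$ within additive error $r$ is NP-hard.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm estimates $\mathcal E^*$ within $c\log\log S$.*
3. *Under ETH, for every constant $r\ge1$, no algorithm estimates $\mathcal E^*$ within $r$ in time $\exp(O(S^{e^{-Cr}}))$.*

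*Proof.* An estimate with error $r$ separates the two cases of Theorem 4.1 as soon as $\log(K/5)-C_0>2r$. For constant $r$, some $K=O(e^{2r})$ suffices. The reduction is then polynomial, which proves the first claim.

For this $K$ and $r\ge1$, we have $1/(2K^a)\ge e^{-Cr}$ for an absolute constant $C$. Since $S\le n^{K^a}$, an algorithm as in the third claim would decide 3SAT in time $\exp(O(\sqrt n))$.

For the second claim, take $K=2^{16}+2\lceil\log n\rceil$. The reduction is quasi-polynomial, and $\log\log S\le(a+1)\log K$. With $c=1/(4a+4)$, twice the error is at most $\frac12\log K$, which is smaller than the gap for large $n$. ∎

By Theorems 3.1 and 5.1, and under the stated assumptions, the best error in quasi-polynomial time is $\Theta(\log\log S)$, and the time needed for a large constant error $r$ is $\exp(S^{e^{-\Theta(r)}})$.

The lower bounds also apply to methods that never compute a value. Call a *planner* any randomized algorithm that receives the instance and then chooses actions online. Its running time includes preprocessing and one full episode, and its regret is averaged over its random bits.

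**Corollary 5.2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time planner has regret bounded by a constant. After adjusting $c$ and $C$, claims 2 and 3 of Theorem 5.1 also hold for the regret of planners, under the randomized versions of their assumptions.*

*Proof.* Suppose a planner has regret at most $r$. Simulate $O(1+\log^2T)$ independent runs and average their entropies. Since $0\le H\le\log T$, the average is within $r+1$ of $\mathcal E^*$ with probability at least $2/3$. Now use the proof of Theorem 5.1. ∎

**Corollary 5.3.** *Approximating $\max_\pi\mathcal C(\pi)$ within any constant factor is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm approximates it within a factor $(\log S)^c$.*

*Proof.* By (2), the optimal coverage in the satisfiable case is at least $e^{-C_0}T$. The two cases thus differ by a factor $\Omega(K)$, and we choose $K$ as before. ∎

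With deterministic dynamics, maximizing coverage is a case of directed orienteering, which has a polynomial-time constant-factor approximation (Zhao and Xiao, 2026). Corollary 5.3 shows that this does not extend to stochastic dynamics unless $\mathrm P=\mathrm{NP}$.

Finally, Mutti et al. (2022) asked whether the exact problem lies outside NP. The classical geography reduction (Schaefer, 1978) shows that it does, unless $\mathrm{NP}=\mathrm{PSPACE}$.

**Proposition 5.4.** *Deciding whether $\mathcal E^*=\log T$ is PSPACE-complete.*

*Proof.* Equality holds exactly when some policy almost surely repeats no state. An alternating search of depth $T$ decides this in polynomial space.

For hardness, take a quantified 3CNF formula on $n$ variables, and start in a state $v_1$. From $v_i$, the process moves to $(i,\text{true})$ or $(i,\text{false})$, and then to $v_{i+1}$. The agent makes the choice if variable $i$ is existential, and a fair coin makes it otherwise. From $v_{n+1}$, the process moves to a state representing a uniformly random clause. There the agent selects a literal of the clause and moves to the state $(i,\cdot)$ that would falsify it. With $T=2n+3$, no state repeats if and only if the selected literal is true. The agent can guarantee this if and only if the quantified formula is true. ∎

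## 6 Discussion and Conclusion

We have determined the order of the smallest regret attainable in quasi-polynomial time for single-trial MSE, and we have shown that constant regret is out of reach in polynomial time.

**Practical Relaxations.** Corollary 5.2 places no restriction on how a policy is represented. It applies to finite windows, eligibility traces, recurrent networks, and tree search whenever training and execution take polynomial time. A constant-regret guarantee for any of them needs assumptions on the environment. The constants in our reduction are very large, so it says little about small instances.

**Sharper Bounds.** Our upper and lower bounds differ in the coefficient of $\log\log S$. Tightness is proved for quasi-polynomial time, since the algorithm of Theorem 3.1 is not polynomial. We also do not know whether the $\Omega(\log\log S)$ bound follows from $\mathrm P\ne\mathrm{NP}$ alone.

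## A Related Work

Hazan et al. (2019) optimize the entropy of the expected state distribution, which is a concave program. Mutti et al. (2022) introduce the single-trial objective studied here. Mutti et al. (2023) and Santos et al. (2025) extend it to general utilities, and their hardness results concern exact optimization. Akshay et al. (2026) prove hardness for the entropy of the state distribution at individual time steps, which is a different objective. PSPACE-completeness results close to Proposition 5.4 appear in Chatterjee et al. (2008) and Haslegrave et al. (2020). We know of no earlier superconstant lower bound for single-trial MSE, or for counting distinct states under stationary dynamics.

For general monotone submodular rewards, Prajapat et al. (2024) derive nearly logarithmic hardness from the group Steiner lower bound of Halperin and Krauthgamer (2003). That route needs many states to share one reward. Zhao and Xiao (2026) obtain superconstant hardness for orienteering by using time windows. From Halperin and Krauthgamer we take the general plan of accumulating a small loss over the levels of a tree of Label Cover instances. Our sites are online stochastic allocation problems. For a problem of that kind, Papadimitriou et al. (2021) prove hardness within some constant factor.

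On the algorithmic side, Chekuri and Pál (2005) introduced recursive splitting of a walk, including splitting at several points at once. Rohwedder and Zenklusen (2026) obtain a quasi-polynomial $O(\log T)$-factor approximation for submodular MDPs by conditioning only on past checkpoints. A factor of that size would say little about an entropy that is at most $\log T$, which is why Theorem 3.1 needs its additive analysis.

The token walk is a lazy variant of the multi-excited walk of Zerner (2005), and we use his martingale, the position minus the consumed drift. Dolgopyat and Kosygina (2012) show that backtracking is asymptotically negligible at total drift one. Lemma 4.2 is an elementary quantitative statement of this kind that holds uniformly in $N$.

## B Missing Proofs

### B.1 Proofs of Section 3

**Proof of Theorem 3.1.**

*Checkpoints.* For $0\le j\le d$, partition $[T]$ into consecutive *level-$j$ intervals* of length $\lceil T/S\rceil m^{d-j}$, of which the last may be shorter. Level $0$ consists of a single interval. For $j\ge1$, each level-$j$ interval lies in a parent interval of level $j-1$. If a level-$j$ interval starts at time $u$, let $I(j,u)$ be the set of times from $u$ to the end of its parent. Define
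$$D_t=\{t\}\cup\{u:\ t\in I(j,u)\text{ for some }j\}.$$
Then $|D_t|\le md+1$ and $D_{t+1}\subseteq D_t\cup\{t+1\}$. Moreover,
$$D_u\subseteq D_t\quad\text{for all }t\in I(j,u).\tag{4}$$
Indeed, $u\in D_t$ by definition. Suppose that $u'<u$ and $u\in I(j',u')$. Then $u$ does not start a level-$(j'-1)$ interval, so $j'\le j$. Hence $I(j,u)\subseteq I(j',u')$ and $u'\in D_t$.

The *memory* at time $t$ is $\omega_t=(s_u)_{u\in D_t}$. Since $\omega_{t+1}$ is a function of $\omega_t$ and $s_{t+1}$, the memory is a controlled Markov process. Denote its transition kernel by $P_t$.

*The linear program.* We use nonnegative variables $x_t(\omega,a)$ and $y_t(\omega,k)$, where the *label* $k$ is an integer with $1\le2^k\le\min(S,T)$. Write $x_t(\omega)=\sum_ax_t(\omega,a)$. We impose
$$x_0(\cdot)=\mu,\qquad x_{t+1}(\omega')=\sum_{\omega,a}x_t(\omega,a)P_t(\omega'\mid\omega,a),\qquad\sum_ky_t(\omega,k)=x_t(\omega).$$
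For every set $I(j,u)$, every memory value $\omega$ at time $u$, and every state $s$, we also impose
$$\sum_{t\in I(j,u)}\ \sum_{\omega'}\ \sum_k2^ky_t(\omega',k)\le T\,x_u(\omega).\tag{5}$$
Here $\omega'$ ranges over the memory values at time $t$ that extend $\omega$ and have current state $s$, which makes sense by (4). Let $\mathrm{Val}$ be the maximum of $\frac{\log2}{T}\sum_{t,\omega,k}k\,y_t(\omega,k)$. Apart from the factor $\log 2$, the program is rational, and it can be solved within the stated time.

*The program is a relaxation.* Run an optimal policy and set $k_t=\lfloor\log_2\min(S,T/\nu(s_t))\rfloor$. Let $x_t$ and $y_t$ be the laws of $(\omega_t,a_t)$ and $(\omega_t,k_t)$. Every trajectory satisfies $\sum_t2^{k_t}\mathbf 1\{s_t=s\}\le T$ for each $s$, so (5) holds. Also,
$$k_t\log2\ \ge\ \log\frac{T}{\nu(s_t)}-\log\Big(1+\frac{T}{S\nu(s_t)}\Big)-\log2.$$
The average over $t$ of the first term is $H$, and the average of $T/(S\nu(s_t))$ is at most $1$. Jensen's inequality gives
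$$\mathrm{Val}\ge\mathcal E^*-2\log2.\tag{6}$$

*Rounding.* Take an optimal solution, and let $\pi$ play $a$ with probability $x_t(\omega_t,a)/x_t(\omega_t)$. For the analysis, draw labels independently given the trajectory, with $k_t=k$ having probability $y_t(\omega_t,k)/x_t(\omega_t)$. Under $\pi$ the memory is a Markov chain, and $(\omega_t,k_t)$ has law $y_t$. By (4), (5), and the Markov property, for every $s$,
$$\mathbb E\Big[\sum_{t'\in I(j,u)}2^{k_{t'}}\mathbf 1\{s_{t'}=s\}\ \Big|\ s_0,\dots,s_u\Big]\le T.$$
Fix $t$. The times after its level-$d$ interval are partitioned into at most $d$ sets $I(j,u)$ with $u>t$, and we apply the bound to each of them with $s=s_t$. The level-$d$ interval itself contributes at most $\lceil T/S\rceil\min(S,T)\le2T$. Therefore
$$\mathbb E\sum_{t'\ge t}2^{k_{t'}}\mathbf 1\{s_{t'}=s_t\}\le(d+2)T.$$
Let $\nu_t$ count the visits to $s_t$ up to and including time $t$. Summing the last inequality over $t$ gives $\mathbb E\sum_t\nu_t2^{k_t}\le(d+2)T^2$.

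We have $\sum_t\log\nu_t=\sum_s\log(\nu(s)!)\ge\sum_s\nu(s)\log\nu(s)-T$. By (1),
$$H\ge-1+\frac{\log2}{T}\sum_tk_t-\frac1T\sum_t\log\frac{\nu_t2^{k_t}}{T}.$$
Taking expectations and using Jensen's inequality yields $\mathcal E(\pi)\ge\mathrm{Val}-1-\log(d+2)$. Together with (6), this bounds both the regret and $|\mathrm{Val}-\mathcal E^*|$ by $1+2\log2+\log(d+2)<\log d+3.5$. The remaining slack allows us to round $\mathrm{Val}$ to a rational number. ∎

### B.2 Proofs of Section 4

**Proof of Lemma 4.2.** Define
$$\eta=\delta^2/2,\quad\kappa=4/\eta,\quad J=8/\eta^2,\quad\ell=\kappa^J/\eta,\quad b=\delta\ell,\quad M=b+\ell.$$
All of these except $\eta$ are integers, and $\log M=O(\delta^{-5})$. Shift the coordinates so that the walk starts at $0$, with tokens on the nonnegative positions. We must bound the probability of hitting $-b$ before $\ell$.

Let $\tau_j$ be the hitting time of $j\ge1$. It is almost surely finite, because there are finitely many tokens below $j$ and the simple random walk is recurrent. The process
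$$\text{position}-\frac{\text{tokens spent}}{N}\tag{7}$$
is a martingale, and it is bounded until the walk leaves any given finite interval.

Let $\lambda(j)$ be the expected fraction of the tokens at $0$ that remain at time $\tau_j$. It is nonincreasing in $j$. Put $\Lambda(j)=\lambda(1)+\dots+\lambda(j)$.

When the walk first reaches $i$, all tokens on $[i,\infty)$ are untouched. Excursions to the left of $i$ return to $i$ without changing these tokens. Hence, given the past, the walk watched on $[i,\infty)$ is a translate of the original walk watched on $[0,\infty)$. It follows that, given the history up to the first visit to $i\ge0$, the expected number of tokens spent on $[i,i+j)$ before $\tau_{i+j}$ is
$$N\,(j-\Lambda(j)).\tag{8}$$

We claim that $\lambda(\kappa^J)\le\eta$. Suppose not. Then $\Lambda(j)\ge\eta j$ for all $j\le\kappa^J$. Fix $i\in\{1,\kappa,\dots,\kappa^{J-1}\}$, condition on the history up to $\tau_i$, and run the walk until it hits $0$ or $\kappa i$. Let $f$ be the conditional probability that it hits $0$ first. In this period it spends at most $Ni$ tokens to the left of $i$. Optional stopping in (7), together with (8), gives
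$$\kappa i(1-f)-i\ \le\ i+(\kappa-1)i-\Lambda((\kappa-1)i).$$
Thus $\kappa f\ge\eta(\kappa-1)-1\ge2$, so $f\ge\eta/2$.

Once at $0$, the walk spends all the remaining tokens there with probability at least $(1-1/N)^N\ge1/4$. So in each of the $J$ periods from $\tau_i$ to $\tau_{\kappa i}$, the conditional probability that position $0$ ends up empty is at least $\eta/8$. This gives $\lambda(\kappa^J)\le(1-\eta/8)^J\le e^{-1/\eta}\le\eta$, a contradiction.

The claim implies $\Lambda(\ell)\le\kappa^J+\eta\ell=2\eta\ell$. Now let $f$ be the probability of hitting $-b$ before $\ell$, and stop the walk at the first of these two hits. Between this time and $\tau_\ell$, the walk spends at most $N\ell$ tokens if it stopped at $-b$, and none otherwise. By (7) and (8),
$$\ell(1-f)-bf\ \ge\ \ell-\Lambda(\ell)-\ell f.$$
Therefore $f\le\Lambda(\ell)/b\le2\eta/\delta=\delta$. ∎

**Proof of Lemma 4.3.** We use induction on $k$. The case of a leaf is immediate.

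For an internal node $u$, observe the position $I$ at the successive visits to the states $(u,\cdot)$ during the call. By induction, every round ends almost surely. Under any policy, $I-(\text{number of rounds})/N$ is a martingale, and $I^2-(\text{number of step actions})$ is a submartingale. Since $0\le I\le M$, both counts have finite expectation, and the call ends almost surely. From position $i$, the expected number of remaining rounds is exactly $N(M-i)$, and the expected number of remaining step actions is at most $M^2$.

A fresh call therefore makes $B$ calls of children in expectation. Each adds $1/B$ to $Z_u$ in conditional expectation, so $\mathbb EX=1$. At any moment during the call, at most $B$ calls of children are still to begin in expectation, and at most one is in progress. The expected remaining mass is thus at most $1+2/B\le2$, which proves the second part.

Let $G=B^kX$ be the number of leaf calls within the call. Then $G^2\le2\sum_{j=1}^G(G-j+1)$. Given the history at the start of the $j$-th leaf call, the second part bounds the expectation of $G-j+1$ by $2B^k$. Hence $\mathbb EG^2\le4B^k\,\mathbb EG$, that is, $\mathbb EX^2\le4$. The Paley–Zygmund inequality gives $\Pr(X\ge1/2)\ge1/16$.

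Finally, a call spends at most $M^2+B(N+2)\le2B^2$ time steps in its own control states in expectation. Including the descendants, the total is at most $2B^2\sum_{j<k}B^j\le4B^{k+1}$. ∎

**Proof of Lemma 4.4.**

*The policy.* Let $\sigma$ satisfy all edges, and call the bins $(x,\sigma(x))$ *special*. In a test on $(x,y)$, the policy chooses $(\sigma(x),\sigma(y))$. Since the graph is regular, a test selects a uniformly random special bin of the site.

The policy handles each call of an internal node afresh. It ignores earlier calls and everything that happens inside the calls of children. It proceeds in three stages.

1. Play until position $b$ is reached.
2. Put $N$ tokens on each position in $[b,M)$. At a position with a token, spend one and play. Otherwise, step. Stop at position $M$ or $0$.
3. If position $0$ was reached, play until position $M$ is reached.

In stages 1 and 3, a free round selects a uniformly random bin. In stage 2, it selects a bin that has not yet been called in this stage, and a non-special one if possible. An uncalled bin exists because a site has at most $N$ rounds in stage 2.

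*One call.* Let $Y=Y^{(1)}+Y^{(2)}+Y^{(3)}$ be the vector counting the calls of the $B$ children, split by stage. We use the norm $\|Y\|=(\mathbb E\frac1B\sum_cY_c^2)^{1/2}$. The sequence of positions is independent of the types of the rounds and of the bins they select.

For stage 2, we may therefore assume that a site has exactly $N$ rounds, which can only increase the counts. The sum of squares at the site is then $N$ plus twice the number of pairs of rounds that select the same bin. The later round in such a pair must be a test. There are two kinds of pairs.

- Both rounds are tests. The expected number of such pairs is at most $\frac{N^2}{2}\cdot\frac{p^2}{|V|}=\frac{N}{2L}$.
- The earlier round is free and selects a special bin. Then all $N-|V|$ non-special bins had already been called, so both rounds are among the last $|V|$. The expected number of such pairs is at most $\frac{|V|^2}{2}\cdot\frac{p}{|V|}=\frac{N}{2L}$.

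Hence $\|Y^{(2)}\|^2\le1+2/L$.

A site crossed in stage 1 or 3 has a geometric number $G$ of rounds, with $\mathbb EG=N$ and $\mathbb E[G(G-1)]\le2N^2$. These rounds select bins independently, and each bin has probability at most $1/N+p/|V|\le2/N$. The expected sum of squares at the site is thus at most $5N$. Stage 1 crosses $b\le\delta M$ sites, and stage 3 occurs with probability at most $\delta$ by Lemma 4.2. So $\|Y^{(1)}\|^2$ and $\|Y^{(3)}\|^2$ are both at most $5\delta=5/L^2$. The triangle inequality gives
$$\|Y\|\le1+6/L.$$

*One call of the root.* Let $k_u$ count the calls of $u$ during one complete call of the root. The count vectors of the successive calls of $u$ are copies of $Y$ that are independent of $k_u$. By Cauchy–Schwarz,
$$\mathbb E\sum_{c\text{ child of }u}k_c^2\le B(1+6/L)^2\,\mathbb Ek_u^2.$$
Iterating over the $L$ levels gives $\mathbb E\sum_{\text{leaves }c}k_c^2\le e^{12}B^L$.

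*The whole episode.* Let $Q$ count the calls of the root that begin within the horizon. At most $T/W=B^L$ leaf calls are counted within the horizon, so the load of the root is at most $1$. If $Q\ge j$, then at most two of the first $j-1$ calls have mass at least $1/2$. By Lemma 4.3,
$$\Pr(Q\ge j)\le\Pr\big(\mathrm{Bin}(j-1,\tfrac1{16})\le2\big).$$
Hence $\mathbb EQ\le\sum_{j\ge1}\sqrt{\Pr(Q\ge j)}\le C_1$ for an absolute constant $C_1$.

The event $\{Q\ge j\}$ is independent of the $j$-th call. The triangle inequality in $L^2$ therefore gives
$$\mathbb E\sum_{\text{path states }s}\nu(s)^2\le W\cdot C_1^2e^{12}B^L=C_1^2e^{12}T.$$
By Lemma 4.3, the expected time spent in control states is at most $4C_1B^{L+1}=4C_1T/B^3$.

In (1), bound $\nu\log\nu$ by $\nu^2$ for path states and by $\nu\log T$ for control states. Since $\log T=(L+4)\log B\le B^3$, we obtain $\mathcal E(\pi)\ge\log T-C_1^2e^{12}-4C_1$. ∎

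**Proof of Lemma 4.5.**

*Small sets cannot absorb the tests.* Let $\Gamma$ be a set of at most $12\rho N=12K^4|V|$ bins of the site, fixed before a round starts. We claim that the round selects a bin outside $\Gamma$ with probability at least $p/4$.

Say that an edge $e=(x,y)$ is *covered* if $(x,\alpha),(y,\beta)\in\Gamma$ for some $(\alpha,\beta)\in C_e$. At most $|V|/8$ vertices have more than $96K^4$ labels in $\Gamma$. By regularity, they touch at most a quarter of the edges. Label every other vertex independently with a uniformly random one of its labels in $\Gamma$, if it has any. This satisfies each remaining covered edge with probability at least $(96K^4)^{-2}$. By Fact 2.1, these edges form a fraction at most $96^2K^8/K^9\le1/4$ of all edges.

So at least half of the edges are uncovered. A test on an uncovered edge selects a bin outside $\Gamma$ with probability at least $1/2$, whatever the agent chooses. This proves the claim.

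*A window of rounds.* Let $\tau$ be the first time at which the load of the site is at least $\theta-2\rho$. If $\tau=\infty$ there is nothing to prove, so we condition on a history up to a finite $\tau$. One leaf call adds at most $1$ to $\sum_cZ_c$. Thus $\sum_cZ_c\le N(\theta-2\rho)+1$ at time $\tau$.

Let $w=\rho N/4=K^4|V|/4$, which is an integer. Number the first $w$ rounds that start at this site after $\tau$ as $1,\dots,w$. They may belong to different calls of the parent node, and some may never take place. Let $X_j$ be the mass of the call made in round $j$, or $0$ if that round never takes place. Let $X_0$ be the remaining mass of the call of a bin in progress at time $\tau$.

Let $\mathcal F_j$ be the history up to the decision to play round $j$, or the entire history if that round never takes place. Lemma 4.3 gives
$$\mathbb EX_0\le2,\qquad\mathbb E[X_j\mid\mathcal F_j]\le1,\qquad\mathbb E[X_j^2\mid\mathcal F_j]\le4.$$
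Apply Markov's inequality to $X_0$, and Chebyshev's inequality to the martingale $\sum_{j\ge1}(X_j-\mathbb E[X_j\mid\mathcal F_j])$. With probability at least $1-6/w$,
$$X_0\le w\quad\text{and}\quad X_1+\dots+X_w\le2w.\tag{9}$$
Since $3w+1<\rho N$, on this event the load of the site can reach $\theta-\rho$ only after all $w$ rounds have been completed.

*Overflows in the window.* Call round $j$ *crowded* if $\sum_c(Z_c-\theta)_+\ge\rho N$ at its start. Suppose that round $j$ takes place and is not crowded. The load of the site is at least $\theta-2\rho$, so at the start of the round
$$\sum_c(\theta-Z_c)_+=\sum_c(\theta-Z_c)+\sum_c(Z_c-\theta)_+\le3\rho N.$$
Hence $\Gamma=\{c:Z_c\le\theta-1/4\}$ has at most $12\rho N$ elements. Say that the round *overflows* if it selects a bin outside $\Gamma$ and $X_j\ge1/2$. By the claim and Lemma 4.3, this has probability at least $p/64$ given $\mathcal F_j$. By convexity and monotonicity, an overflow increases $\sum_c\psi(Z_c-\theta)$ by at least $\psi(1/4)-\psi(-1/4)=1/16$.

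Let $\xi_j$ be the indicator that round $j$ never takes place, is crowded, or overflows. Then $\Pr(\xi_j=1\mid\mathcal F_j)\ge p/64$, so $\sum_j\xi_j$ stochastically dominates $\mathrm{Bin}(w,p/64)$. By Chebyshev's inequality, with probability at least $1-256/(wp)$,
$$\sum_{j=1}^w\xi_j\ge\frac{wp}{128}.\tag{10}$$

Assume (9) and (10), and consider a time when the load of the site is at least $\theta-\rho$. All $w$ rounds have been completed by then. There are two cases.

- Some round was crowded. At its start, Jensen's inequality gives $\frac1N\sum_c\psi(Z_c-\theta)\ge\psi(\rho)=\rho^2\ge\gamma$.
- No round was crowded. Then there were at least $wp/128$ overflows, and together they added at least $wp/2048=\gamma N$ to $\sum_c\psi(Z_c-\theta)$.

Loads never decrease, so (3) holds in both cases. The total failure probability is at most
$$\frac{262}{wp}=\frac{1048\,q^2}{K^4|V|}\le\frac1{Kq}.\qquad∎$$

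**Proof of Lemma 4.6.** Fix a policy, and evaluate all loads at the end of the horizon. The load of the root is at most $1$. The load of a node or of a site is the average of the loads of the leaves below it.

Call a site *typical* if the conclusion of Lemma 4.5 holds for every threshold $\theta\in[1/K,K+1]$ that is a multiple of $\rho$. These thresholds are at least $3\rho$, because $\rho\le K^{-2}$. There are at most $(K+1)/\rho\le q$ of them. So each site is typical with probability at least $1-1/K$.

Let $F(x)=(2K-x)_+^2$. This function is convex, and it takes values in $[0,4K^2]$ for $x\ge0$. For a site with load $z$,
$$\frac1N\sum_cF(Z_c)-F(z)=\frac1N\sum_c\big[F(Z_c)-F(z)-F'(z)(Z_c-z)\big]\ \ge0.\tag{11}$$
Suppose that the site is typical and that $z\in[1/K,K]$. Let $\theta$ be the smallest multiple of $\rho$ with $\theta\ge z$, so that (3) holds. We have $F''=2$ on $[\theta,\theta+1]$, because $\theta+1<2K$. Hence, for $x\ge\theta$,
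$$F(x)-F(z)-F'(z)(x-z)\ \ge\int_\theta^{\min(x,\theta+1)}2(x-y)\,dy=\psi(x-\theta).$$
For $x<\theta$, the left side is nonnegative and $\psi(x-\theta)=0$. So the quantity in (11) is at least $\gamma$ for such a site.

Let $\Phi_j$ be the expected average of $F(Z_u)$ over the nodes $u$ of depth $j$. For $j<L$, let $\beta_j$ be the expected fraction of the sites of these nodes whose load lies in $[1/K,K]$. The load of a node is the average load of its sites, so Jensen's inequality and the bound on (11) give
$$\Phi_{j+1}-\Phi_j\ge\gamma\,(\beta_j-1/K).$$
The left sides sum to at most $4K^2$. Hence some depth $j<L$ satisfies
$$\beta_j\le\frac1K+\frac{4K^2}{\gamma L}=\frac1K+\frac{2^{15}}{K^2}\le\frac2K.$$

The sites at this depth partition the leaves into groups of equal size. Leaf loads are integers, so at most a fraction $\min(1,z)$ of the leaves below a site of load $z$ have positive load. We bound the expected fraction of leaves with positive load in three parts.

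- Sites with $z<1/K$ contribute at most $1/K$.
- Sites with $z\in[1/K,K]$ contribute at most $\beta_j\le2/K$.
- Sites with $z>K$ contribute at most $1/K$, because the average load is at most $1$.

The leaves with positive load therefore contain at most $4T/K$ path states in expectation. Any other visited state is a control state or lies in the one leaf call that may be unfinished. We conclude that
$$\mathcal C(\pi)\le\frac{4T}{K}+\frac{2T}{B^2}+W\le\frac{5T}{K}.\qquad∎$$
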